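# On Combining Uniform Interpolants in Extensions of Real and Integer Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a first-order extension $T$ of a base theory *combinable* if the union of $T$ with a copy of $T$, whose extension symbols are renamed, has uniform quantifier-free interpolation. We determine the combinable extensions of every complete o-minimal theory of ordered groups which has a positive constant, is universal, and eliminates quantifiers. This covers linear real arithmetic, and real closed fields with symbols for the definable functions. An extension is combinable if and only if it has uniform interpolation and every closed set definable in its model completion is definable in the base signature from terms in its parameters. Every finite union of combinable extensions with disjoint extension symbols is combinable. Neither convexity nor locality is assumed.

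Over Presburger arithmetic with division by numerals, an extension is combinable if and only if all its functions are definable in the base signature from ground terms. For local extensions of the real base theories, given by finitely many flat and linear clauses with all variables below extension functions, combinability is equivalent to an amalgamation condition. If the base theory is decidable, this condition makes uniform interpolants computable. It is undecidable whether such an extension of linear real arithmetic is combinable, and also whether it has uniform interpolation.

## 1 Introduction

This paper determines which extensions of arithmetic can be used as freely combinable components for uniform interpolation.

A uniform interpolant, or cover [9], is the strongest quantifier-free consequence of a formula that avoids certain symbols. Covers are used to compute images of sets of states in verification. The theories which arise there typically consist of arithmetic and several groups of function symbols, each group with its own axioms. The same axioms often occur more than once, for instance for two sorted arrays, or for a function before and after a transition.

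Sofronie-Stokkermans [17] studies this setting for local theory extensions. Her method first eliminates function symbols by hierarchical reasoning, and then eliminates constants. The second step is the difficult one. She handles uninterpreted functions over convex base theories, and reduces explicitly definable functions to that case. She also shows that the step can be impossible for a monotone function [17, Example 3]. The underlying combination theorem, due to Calvanese, Ghilardi, Gianola, Montali and Rivkin [3], concerns convex theories with disjoint signatures. The same authors show that covers can fail for integer arithmetic with uninterpreted symbols. For ordinary quantifier-free interpolation, sufficient conditions for non-disjoint combinations are given in [8].

Uniform interpolation corresponds to the existence of a model completion [2], so model theory supplies further sufficient conditions. Winkler [19] treats disjoint unions and expansions by free symbols. Kruckman, Tran and Walsberg [12] prove that a union of model complete theories with a common o-minimal reduct has a model companion if no component defines a new open set. They study the preservation of quantifier elimination in [13], for a stable common reduct.

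These results leave open where the boundary lies. For instance, they do not tell us whether further axioms and auxiliary symbols could make monotone functions usable, or whether any nontrivial axiomatization works over the integers. We locate the boundary with a single test. Let $T'$ be a copy of $T$ which shares only the base symbols with it; the union $T\cup T'$ is the theory used in [17] to test implicit definability. We call $T$ *combinable* if $T\cup T'$ has uniform interpolation. For the one-sorted base theories specified in Section 2.1 we prove the following.

- Over a real base theory, an arbitrary first-order extension is combinable if and only if it has uniform interpolation and its model completion defines no new closed sets, with terms allowed as parameters. Combinable extensions can all be combined with each other (Theorem 6). They therefore form the largest class of extensions which is closed under renaming and in which every finite combination has uniform interpolation.
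- In a combinable extension of a real base theory, every unary monotone function and every Lipschitz function is definable in the base signature from ground terms (Corollary 14). Over the integers, an extension is combinable exactly when *all* its functions are definable in this way (Theorem 15).
- For local extensions of real base theories, of the form described in Section 2.3, combinability is equivalent to an amalgamation condition which does not mention interpolants. Over a decidable base theory the interpolants can then be computed, and function symbols of other local components can be eliminated as well (Theorem 16, Corollary 17).
- For local extensions of linear real arithmetic, combinability, uniform interpolation and ground interpolation are undecidable properties (Theorem 18).

The main new point is the necessity of these conditions. The sufficiency part of Theorem 6 adapts the generic point argument of [12] so that it produces quantifier-free formulae.

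*Organization.* Sections 2 and 3 collect definitions and known results. Section 4 proves the characterization. Section 5 treats definable functions and the integers, and Section 6 treats local extensions. Section 7 lists questions which remain open.

## 2 Preliminaries

We use compactness, Craig's interpolation theorem and Robinson's joint consistency theorem in their usual forms [10]. The diagram of a structure $M$ is $\Delta(M)$. The substructure generated by a tuple $\bar a$, in the full signature of $M$, is $\langle\bar a\rangle$. "Definable" allows parameters.

### 2.1 Base Theories

A *base theory* $T_0$ is a complete, universal, one-sorted theory with quantifier elimination. Its signature $\Pi_0$ contains $<,+,-,0,1$, and its models are ordered abelian groups with $0<1$. We require it to be of one of two kinds.

- A *real* base theory is o-minimal. Examples are linear real arithmetic $LI(\mathbb R)$ with rational coefficients, and the theory of real closed fields with a symbol for each function definable without parameters.
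- The *integer* base theory $LI(\mathbb Z)$ is Presburger arithmetic with the functions $\lfloor x/k\rfloor$, $k\ge1$.

Substructures of models of $T_0$ are elementary substructures. A set is *base-definable over $A$* if a $\Pi_0$-formula with parameters in $A$ defines it. We write $|\bar x|$ for the maximum norm and $\mathrm{cl}$ for topological closure.

**Dimension.** Real base theories have the following properties [6, 15]. We put $\dim\emptyset=-1$.

- **(D1)** In a base-definable family $X_{\bar a}$, the condition $\dim X_{\bar a}\ge d$ is base-definable. If $X\neq\emptyset$ is base-definable, then $\dim(\mathrm{cl}(X)\setminus X)<\dim X$.
- **(D2)** For $A\models T_0$ and $\bar b$ in an extension of $A$, let $\dim(\bar b/A)$ be the least dimension of a set which contains $\bar b$ and is base-definable over $A$. If all finite intersections from a family of sets base-definable over $A$ have dimension at least $d$, then in some extension the family has a common point $\bar b$ with $\dim(\bar b/A)\ge d$.
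- **(D3)** Substructures $B,C\supseteq A$ of a model of $T_0$ are *independent over $A$* if $\dim(\bar b/C)=\dim(\bar b/A)$ for all tuples $\bar b$ in $B$. In this case $B\cap C=A$. This is independence in a pregeometry, so it is transitive and can be tested on generators. Any two extensions of $A$ can be embedded over $A$ into a common model in which they are independent over $A$.

An extension $N\supseteq M$ of ordered groups is *tame* if for every $b\in N$ lying between two elements of $M$ there is $a\in M$ with $|b-a|<\varepsilon$ for all positive $\varepsilon\in M$. Tameness is transitive.

**Theorem 1 ([5, 14, 4]).**

(a) *Let $M$ expand a densely ordered group. Suppose that every nonempty definable subset of $M$ which is bounded above has a supremum, and that the finite members of each definable family have bounded size. Then the structure generated by the definable open subsets of the $M^n$ is o-minimal* [5].

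(b) *If $N$ is a tame elementary extension of an o-minimal expansion $M$ of an ordered group, and $Z\subseteq N^n$ is definable in $N$, then $Z\cap M^n$ is definable in $M$* [14].

(c) *Let $M$ expand a model of Presburger arithmetic. If in every model of the theory of $M$ all definable subsets of the universe are Presburger definable, then all definable subsets of the $M^n$ are Presburger definable* [4, Theorem 5].

### 2.2 Theory Extensions and Their Combinations

An *extension* is a consistent first-order theory $T\supseteq T_0$ over $\Pi=\Pi_0\cup\Sigma$, where $\Sigma$ is a set of function symbols. Predicates can be represented by functions with values in $\{0,1\}$. A *combination* is a union $T_1\cup\dots\cup T_k$ of extensions whose sets $\Sigma_i$ are pairwise disjoint. The *copy* $T'$ arises from $T$ by replacing each $f\in\Sigma$ with a new symbol $f'$. We use primes in the same way for formulae.

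**Lemma 2.** *Let $T_1\cup\dots\cup T_k$ be a combination, let $B_i\models T_i$, and let $D$ be a common $\Pi_0$-substructure of the $B_i$. Then the $B_i$ embed into the respective reducts of one model of the combination, by embeddings which agree on $D$.*

*Proof:* Let the diagrams $\Delta(B_i)$ share exactly the constants for elements of $D$. The theories $T_i\cup\Delta(B_i)$ are consistent. They contain $T_0\cup\Delta(D)$, which is complete in their common signature. Apply Robinson's theorem $k-1$ times. □

In particular, a structure which satisfies the universal consequences of each $T_i$ embeds into a model of the combination. Uniform interpolation depends only on universal consequences. **We therefore replace every extension by the set of its universal consequences.**

A *flat conjunction* $\delta(\bar x)$ is a conjunction of equations $f(x_{i_1},\dots,x_{i_r})\approx x_j$ with $f\in\Sigma$. A formula is *pure in $\bar x$* if it has the form $V(\bar x,\bar t(\bar y))$, where $V$ is a quantifier-free $\Pi_0$-formula and $\bar t$ are $\Pi$-terms.

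For a pure formula $W(\bar x,\bar y)$ and a tuple $\bar a$ in a model of $T$, we write $W(\bar a)$ for the set it defines. This set is base-definable over $\langle\bar a\rangle$, so it can be evaluated in any model of $T_0$ containing $\langle\bar a\rangle$. Over a real base theory, (D1) and quantifier elimination express $\dim W(\bar y)\ge d$ by a quantifier-free $\Pi$-formula, which we denote by $[\dim W\ge d]$.

### 2.3 Local Theory Extensions

Whenever we speak of a local extension $T=T_0\cup K$, we assume the following. The set $\Sigma$ is finite and its symbols have positive arity. The set $K$ is a finite set of universally closed clauses. Each clause is *flat* (the arguments of $\Sigma$-symbols are variables) and *linear* (no variable is repeated in a $\Sigma$-term or shared by two different $\Sigma$-terms). Every variable occurs below a $\Sigma$-symbol.

The extension is *local* if every $T$-unsatisfiable ground formula $G$ can be refuted from $T_0$ and the instances of $K$ whose $\Sigma$-terms occur in $G$. If $T_0$ is decidable, the universal consequences of $T$ are then decidable.

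A *weak partial model* of $K$ is a model of $T_0$ with partial functions for $\Sigma$, in which no instance of a clause of $K$ has all its terms defined and is false.

**Theorem 3 ([16, 11]).** *The extension $T_0\cup K$ is local if and only if every weak partial model of $K$ extends to a total model of $T_0\cup K$, possibly with a larger universe.*

The cited result concerns partial functions with finite domains. The general case follows by compactness.

## 3 Uniform interpolation

**Definition 1 (Uniform interpolant).** Let $\phi(\bar x,\bar y)$ be quantifier-free. A *uniform interpolant* of $\exists\bar x\,\phi$ in $T$ is a quantifier-free formula $\psi(\bar y)$ such that $T\models\phi\to\psi$, and $T\models\psi\to\theta$ for every quantifier-free $\theta(\bar y,\bar z)$ with $T\models\phi\to\theta$. The theory *has uniform interpolation* if such a $\psi$ always exists.

**Theorem 4 ([2, 3]).** *Let $T$ be universal.*

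(a) *A quantifier-free $\psi(\bar y)$ with $T\models\phi\to\psi$ is a uniform interpolant if and only if every model of $T$ satisfying $\psi(\bar a)$ extends to a model of $T$ satisfying $\exists\bar x\,\phi(\bar x,\bar a)$.*

(b) *$T$ has uniform interpolation if and only if it has a model completion $T^*$, that is, a theory with quantifier elimination and the same universal consequences. It is axiomatized by $T$ and the implications $\psi\to\exists\bar x\,\phi$, where $\psi$ is a uniform interpolant of $\exists\bar x\,\phi$.*

Let $A\subseteq M\models T^*$. The theory $T^*\cup\Delta(A)$ is complete, and every model of $T$ embeds into a model of $T^*$. Hence:

> **(†)** A universal sentence with parameters in $A$ which holds in $M$ holds in every model of $T$ containing $A$.

Uniform interpolants commute with disjunction. After naming all subterms by new variables, it is therefore enough, in a combination, to treat formulae

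$$\exists\bar x\,\big(V(\bar x,\bar y)\wedge\delta_1(\bar x)\wedge\dots\wedge\delta_k(\bar x)\big),\tag{1}$$

where $V$ is a quantifier-free $\Pi_0$-formula and $\delta_i$ is a flat conjunction over $\Sigma_i$.

## 4 Combinable extensions

**Definition 2.** An extension $T$ is *combinable* if $T\cup T'$ has uniform interpolation.

For $A\models T$, let $A^{=}$ be the model of $T\cup T'$ in which each $f'$ is interpreted as $f$. Let $\psi^\circ$ be $\psi$ with all primes erased. Then $A^=\models\psi(\bar a)$ if and only if $A\models\psi^\circ(\bar a)$.

**Lemma 5.** *A combinable extension has uniform interpolation.*

*Proof:* Let $\psi$ be a uniform interpolant in $T\cup T'$ of a $\Pi$-formula. Erasing primes turns consequences of $T\cup T'$ into consequences of $T$. So $\psi^\circ$ satisfies both conditions of Definition 1 in $T$. □

The next notion describes the information which a component has to supply to a combination procedure. It is a necessary condition for a flat conjunction which is also sufficient at generic points.

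**Definition 3 (Hulls).** Let $T_0$ be real, $\delta(\bar x)$ a flat conjunction, $V(\bar x,\bar y)$ a quantifier-free $\Pi_0$-formula, and $d\ge0$. A formula $W(\bar x,\bar y)$, pure in $\bar x$, is a *$d$-hull of $\delta$ in $V$* if:

- **(H1)** $T\models\delta\wedge V\to W$.
- **(H2)** Let $\bar a$ be a tuple in $M\models T$ with $\dim V(\bar a)\le d$. Let $D\models T_0$ extend $M|_{\Pi_0}$, and let $\bar b$ be a point of $V(\bar a)\cap W(\bar a)$ in $D$ with $\dim(\bar b/M)=d$. Then there is $N\models T$ with $M\subseteq N$, $D\subseteq N|_{\Pi_0}$ and $N\models\delta(\bar b)$.

We say that $T$ *has hulls* if such a $W$ exists for all $\delta$, $V$ and $d$.

**Theorem 6.** *For an extension $T$ of a real base theory, the following are equivalent.*

1. *$T$ is combinable.*
2. *$T$ has uniform interpolation, and in every $M\models T^*$ every closed subset of $M^n$ definable with parameters $\bar a$ is base-definable over $\langle\bar a\rangle$.*
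3. *$T$ has hulls.*

*Every combination of extensions with these properties again has these properties.*

The proof has three parts: (I) hulls yield uniform interpolants for combinations; (II) condition 2 yields hulls; (III) combinability implies condition 2.

### 4.1 (I) From hulls to uniform interpolants

In this subsection and the next, $T_0$ is real. In Algorithm 1 the components repeatedly shrink a base-definable set of candidate witnesses.

---

**Algorithm 1** (Combination of hulls)

**Input:** Extensions $T_1,\dots,T_k$ with hulls, and a formula (1) with $\bar x=x_1,\dots,x_n$.

**Output:** A quantifier-free formula $\psi(\bar y)$.

**Step 1.** Put $V_n:=V$.

**Step 2.** For $d=n,\dots,0$, write $V_d$ as $U(\bar x,\bar t(\bar y))$, where $U(\bar x,\bar u)$ is a quantifier-free $\Pi_0$-formula. For each $i$ take a $d$-hull $W_i(\bar x,\bar u)$ of $\delta_i$ in $U$ with respect to $T_i$, and put
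$$V_{d-1}:=V_d\wedge\bigwedge_{i=1}^k W_i(\bar x,\bar t(\bar y)).$$

**Step 3.** Return $\psi:=\bigvee_{d=0}^n\,[\dim V_{d-1}\ge d]$.

---

**Proposition 7.** *The output of Algorithm 1 is a uniform interpolant of (1) in the combination $T_1\cup\dots\cup T_k$.*

*Proof:* By (H1), every witness of (1) lies in $V_{-1}$. So (1) implies the disjunct of $\psi$ for $d=0$.

Conversely, let $M$ be a model of the combination with $M\models\psi(\bar a)$. Choose the largest $d$ with $\dim V_{d-1}(\bar a)\ge d$. Then $\dim V_d(\bar a)\le d$, because either $d=n$ or the disjunct for $d+1$ is false. By (D2), some $D\models T_0$ extending $M|_{\Pi_0}$ contains a point $\bar b\in V_{d-1}(\bar a)$ with $\dim(\bar b/M)=d$.

Apply (H2) to each $T_i$, with parameters $\bar t(\bar a)$. We get models $N_i\models T_i$ which extend the respective reducts of $M$, contain $D$, and satisfy $\delta_i(\bar b)$. Lemma 2, applied over $D$, gives a model of the combination which extends $M$ and in which $\bar b$ witnesses (1). The claim follows by Theorem 4(a). □

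**Example 1.** Over $LI(\mathbb R)$, let $f$ be an involution and $g$ uninterpreted. Take $V=(a\le x_1\le b\wedge x_2\approx c)$, $\delta_1=(f(x_1)\approx x_2)$ and $\delta_2=(g(x_1)\approx x_2)$.

For $d=2$ both hulls can be $\top$. For $d=1$ the involution contributes $x_1\approx f(c)$, while $g$ contributes $\top$, since it can be chosen freely at a new point. For $d=0$ the hulls are $f(f(c))\approx x_2$ and $g(f(c))\approx x_2$. The output is equivalent to $a\le f(c)\le b\wedge g(f(c))\approx c$.

### 4.2 (II) From closures to hulls

The following lemma holds for both kinds of base theory.

**Lemma 8.** *Let $T$ have uniform interpolation. Suppose that for all $M\models T^*$ and $\bar a$ in $M$, the formula $\alpha(\bar x,\bar a)$ defines a set which is base-definable over $\langle\bar a\rangle$. Then $\alpha(\bar x,\bar y)$ is equivalent in $T^*$ to a formula pure in $\bar x$.*

*Proof:* For each pure $W$, let $\gamma_W(\bar y)$ be a quantifier-free equivalent in $T^*$ of $\forall\bar x(\alpha\leftrightarrow W)$. Every tuple in every model of $T^*$ satisfies some $\gamma_W$. By compactness, finitely many $W_1,\dots,W_m$ suffice. Take $\bigvee_j(\gamma_{W_j}\wedge W_j)$. □

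**Proposition 9.** *Condition 2 of Theorem 6 implies that $T$ has hulls.*

*Proof:* By Lemma 8 there is a pure formula $W$ which defines, in all models of $T^*$ and for all $\bar y$, the closure of $\{\bar x\mid\delta\wedge V\}$. Condition (H1) is universal and holds in $T^*$, so it holds in $T$.

Let $M,\bar a,D,\bar b$ be as in (H2), and let $M\subseteq M^*\models T^*$. We must show that $T\cup\Delta(M)\cup\Delta(D)\cup\{\delta(\bar b)\}$ is consistent. A finite part of $\Delta(D)$, with its other new elements existentially quantified, says that $\bar b$ lies in some set $Z$ which is base-definable over $M$. So it suffices to find a solution of $\delta$ in $M^*$ which lies in $Z$.

Let $O$ be the complement of $\mathrm{cl}(V(\bar a)\setminus Z)$. It is open and base-definable over $M$, and $O\cap V(\bar a)\subseteq Z$. The point $\bar b$ is not in $V(\bar a)\setminus Z$. By (D1), the rest of the closure of that set has dimension less than $d=\dim(\bar b/M)$. Hence $\bar b\in O$.

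Thus $O\cap W(\bar a)$ is nonempty in $D$, and therefore in $M$ and in $M^*$. In $M^*$ the set $W(\bar a)$ is the closure of the solution set of $\delta\wedge V$, so $O$ contains such a solution. This solution lies in $Z$. □

**Remark 1.** Suppose that $T_0$ is decidable, and that each $T_i$ satisfies condition 2, is recursively axiomatized and has computable uniform interpolants. By Theorem 4(b), the consequences of $T_i^*$ can then be enumerated, so $W$ can be found by searching for a proof that it defines the closure. Algorithm 1 is effective in this case.

### 4.3 (III) Combinable extensions define no new closed sets

Let $T$ be combinable. Its model completion $T^*$ exists by Lemma 5. In Lemmas 10–12 the base theory may be real or integer.

A set $Z$ *separates* $X$ from $Y$ if $X\subseteq Z$ and $Z\cap Y=\emptyset$. We call $X$ and $Y$ *separable* if some base-definable set separates them. This is an infinite disjunction, with one disjunct for each $\Pi_0$-formula. The key observation is that combinability makes it first-order. The use of Craig's theorem to obtain separators follows [12].

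**Lemma 10.** *Let $\phi(\bar x,\bar y)$ and $\chi(\bar x,\bar y)$ be quantifier-free $\Pi$-formulae, defining families $X_{\bar a}$ and $Y_{\bar a}$. There are a $\Pi$-formula $\sigma(\bar y)$ and a $\Pi_0$-formula $\zeta(\bar x,\bar z)$ such that, for all $M\models T^*$ and $\bar a$ in $M$, the following are equivalent.*

(a) *$M\models\sigma(\bar a)$.*

(b) *$X_{\bar a}$ and $Y_{\bar a}$ are separable.*

(c) *They are separated by a set which is base-definable over $\langle\bar a\rangle$.*

(d) *No model of $T\cup T'$ extending $M^=$ satisfies $\exists\bar x\,(\phi(\bar x,\bar a)\wedge\chi'(\bar x,\bar a))$.*

(e) *They are separated by $\zeta(\bar x,\bar c)$ for some $\bar c$ in $M$.*

*Proof:* Let $\psi$ be a uniform interpolant of $\exists\bar x(\phi\wedge\chi')$ in $T\cup T'$, and put $\sigma:=\neg\psi^\circ$. Let $A$ be any substructure of $M$ containing $\bar a$. By Theorem 4(a), $M\models\sigma(\bar a)$ if and only if no model of $T\cup T'$ extending $A^=$ satisfies $\exists\bar x(\phi\wedge\chi')$. With new constants $\bar e$, this says that the two theories
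$$T\cup\Delta(A)\cup\{\phi(\bar e,\bar a)\}\quad\text{and}\quad T'\cup\Delta(A)'\cup\{\chi'(\bar e,\bar a)\}$$
are jointly inconsistent.

Their common signature consists of $\Pi_0$, the constants for $A$, and $\bar e$. If they are jointly inconsistent, a Craig interpolant gives a separator in $M$ which is base-definable over $A$. Conversely, let a quantifier-free $\Pi_0$-formula $\eta$ over $A$ define a separator in $M$. By (†), the first theory implies $\eta(\bar e)$ and the second implies $\neg\eta(\bar e)$. Taking $A=M$ and $A=\langle\bar a\rangle$ shows that (a)–(d) are equivalent.

Since (a) implies (b) in all models of $T^*$, compactness gives finitely many $\Pi_0$-formulae $\zeta_1,\dots,\zeta_m$ such that, whenever $\sigma$ holds, an instance of one of them is a separator. Put $\zeta:=\bigvee_j(z_0\approx j\wedge\zeta_j)$, with a new parameter $z_0$. Then (a) implies (e), and (e) implies (b). □

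As $T^*$ eliminates quantifiers, Lemma 10 applies to all definable families. From now on $M\models T^*$.

**Lemma 11.** *Every nonempty definable subset of $M$ which is bounded above has a supremum.*

*Proof:* Base-definable sets have this property. So it suffices to show that every definable initial segment $L$ is base-definable. Let $L$ be defined by a quantifier-free formula $\lambda(x)$ with parameters.

Suppose that $L$ is not base-definable. Then $L$ and its complement are not separable, in either order. By Lemma 10(d), each of $\exists x(\lambda\wedge\neg\lambda')$ and $\exists x(\neg\lambda\wedge\lambda')$ holds in some model of $T\cup T'$ extending $M^=$. Their uniform interpolants therefore hold in $M^=$ and in all its extensions. Applying Theorem 4(a) twice gives a single extension with elements $b,c$ such that
$$\lambda(b),\quad\neg\lambda'(b),\quad\neg\lambda(c),\quad\lambda'(c).$$
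By (†), both $\lambda$ and $\lambda'$ define initial segments there. Hence $b<c$ and $c<b$, a contradiction. □

A *box* is a set $\prod_{i=1}^n[a_i,b_i)$ with endpoints in $M$. In an Archimedean structure, the next lemma would follow by cutting a box into finitely many small ones. In $M$ we use the definability of separability instead.

**Lemma 12.** *Let $X,Y\subseteq M^n$ be definable, and let $\rho>0$ satisfy $|p-q|\ge\rho$ for all $p\in X$ and $q\in Y$. Then $X\cap B$ and $Y\cap B$ are separable for every box $B$.*

*Proof:* Call $B$ *good* if the conclusion holds for it. A box contained in the union of two good boxes $B_1,B_2$ is good: if $Z_1,Z_2$ are their separators, take $(Z_1\cap B_1)\cup(Z_2\cap B_2)$.

We show by induction on $k=0,\dots,n$ that a box is good if $b_i-a_i\le\rho$ for all $i>k$. For $k=0$ such a box cannot meet both $X$ and $Y$, so it is good.

For $k>0$, fix all endpoints except $b_k$. Let $L$ be the set of $t$ for which the box with $b_k=t$ is good. This is an initial segment containing $a_k$, and it is definable by Lemma 10. The box with $k$-th side $[t,t+\rho)$ is good by the induction hypothesis. So $t\in L$ implies $t+\rho\in L$. Hence $L$ has no supremum, and $L=M$ by Lemma 11. □

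A closed set can now be approximated arbitrarily well by instances of one $\Pi_0$-formula. We pass to the limit with Theorem 1(b), a technique used for limits of definable families in [7].

**Proposition 13.** *Let $T_0$ be real. Every closed set $X\subseteq M^n$ definable with parameters $\bar a$ is base-definable over $\langle\bar a\rangle$.*

*Proof:* For $r,\varepsilon>0$ put
$$X_r=X\cap[-r,r)^n,\qquad Y_{r,\varepsilon}=\{q\in[-r,r)^n\mid |p-q|\ge\varepsilon\text{ for all }p\in X\}.$$
These sets are separable by Lemma 12. By Lemma 10 there is a single $\Pi_0$-formula $\zeta$ with
$$\forall r,\varepsilon>0\ \exists\bar z\ \big(\zeta(\cdot,\bar z)\text{ separates }X_r\text{ from }Y_{r,\varepsilon}\big).\tag{2}$$
This is a first-order sentence about the structure $M_X=(M|_{\Pi_0},X)$.

*Step 1: $M_X$ is o-minimal.* A finite member of a definable family in $M$ is separable from its complement, and the only separator is the set itself. By Lemma 10(e), all finite members of the family are instances of one $\Pi_0$-formula. Since $T_0$ is o-minimal, their sizes are bounded. Together with Lemma 11, this shows that Theorem 1(a) applies to $M$. The set $X$ is closed, and by cell decomposition every base-definable set is a Boolean combination of base-definable open sets. So $M_X$ is a reduct of an o-minimal structure.

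*Step 2: a tame extension.* The structure $M_X$ has definable Skolem functions [6]. In an elementary extension choose $r$ greater than all elements of $M$, and let $N_1\succ M_X$ be the definable closure of $M\cup\{r\}$. Its elements have the form $g(r)$ with $g$ definable in $M_X$. By the monotonicity theorem, $g$ has a limit in $M\cup\{\pm\infty\}$ at $+\infty$. So $N_1$ is tame over $M$.

Next choose $\varepsilon>0$ below all positive elements of $N_1$, and let $N\succ N_1$ be the definable closure of $N_1\cup\{\varepsilon\}$. The same argument, with limits at $0^+$, shows that $N$ is tame over $N_1$, and hence over $M$.

*Step 3: the limit.* Sentence (2) holds in $N$. Let $\bar c$ be a witness for the chosen $r$ and $\varepsilon$, and let $p\in M^n$. If $p\in X$, then $p\in X_r$, so $N\models\zeta(p,\bar c)$. If $p\notin X$, then some ball around $p$ with positive radius in $M$ misses $X$, because $X$ is closed. This remains true in $N$, so $p\in Y_{r,\varepsilon}$ and $N\models\neg\zeta(p,\bar c)$. Thus
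$$X=\{p\in M^n\mid N\models\zeta(p,\bar c)\}.$$
Theorem 1(b), applied to the $\Pi_0$-reducts of $M$ and $N$, shows that $X$ is base-definable over $M$. Finally, Lemma 10(c), applied to $X$ and its complement, shows that $X$ is base-definable over $\langle\bar a\rangle$. □

*Proof of Theorem 6:* Condition 1 implies condition 2 by Lemma 5 and Proposition 13. Condition 2 implies condition 3 by Proposition 9. If $T$ has hulls, so does $T'$, and Proposition 7 gives condition 1. If $T_1,\dots,T_k$ have hulls, Proposition 7 applied to these theories and their copies shows that their combination is combinable. □

## 5 Definable functions

Explicitly definable functions are one of the tractable cases identified in [17]. We show that in important situations a combinable extension can contain no others.

**Definition 4.** A symbol $f\in\Sigma$ is *definable from ground terms* in $T$ if there are a quantifier-free $\Pi_0$-formula $F$ and ground $\Pi$-terms $\bar t$ with
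$$T\models\forall\bar x,y\ \big(f(\bar x)\approx y\leftrightarrow F(\bar x,y,\bar t)\big).$$

Suppose that $T$ has uniform interpolation. By Lemma 8, $f$ is definable from ground terms as soon as its graph is base-definable over $\langle\emptyset\rangle$ in each model of $T^*$. Indeed, the resulting equivalence is universal, so it holds in $T$.

**Corollary 14.** *Let $T$ be a combinable extension of a real base theory. Suppose that $f$ is unary and monotone in all models of $T$, or that $T\models|f(\bar x)-f(\bar y)|\le k|\bar x-\bar y|$ for some $k\in\mathbb N$. Then $f$ is definable from ground terms.*

*Proof:* Let $M\models T^*$. The closure $G$ of the graph of $f$ is base-definable over $A=\langle\emptyset\rangle$ by Theorem 6. In the Lipschitz case the graph is closed, and we are done.

In the monotone case, $(x,y)\in G$ and $u<x<v$ imply $f(u)\le y\le f(v)$. So $g(x):=\min\{y\mid(x,y)\in G\}$ exists, and $g$ is base-definable over $A$. Moreover, $g(x)\le f(x)\le g(v)$ whenever $x<v$. Hence $f$ and $g$ agree wherever $g$ is continuous. The finitely many remaining points belong to $A$, and so do their images under $f$. □

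Thus no axioms or auxiliary symbols attached to a unary monotone function make it combinable, unless they confine it to a base-definable family with finitely many parameters.

**Example 2.** Uniform interpolation for $T$ alone does not imply combinability.

(a) The theory of real closed fields, viewed as an extension of $LI(\mathbb R)$, eliminates quantifiers. It is not combinable, since the graph of multiplication is closed and not semilinear.

(b) Let $T$ be the local extension of $LI(\mathbb R)$ by a monotone function $c$ with values in $\{0,1\}$. Each model determines a cut, which is realized by a new element $\xi$ in an extension. Given a formula (1), replace each $c(x_i)\approx x_j$ by $(x_i<\xi\wedge x_j\approx0)\vee(x_i>\xi\wedge x_j\approx1)$ and eliminate $\bar x$ in $LI(\mathbb R)$. Then replace the atoms $t<\xi$, $t>\xi$ and $t\approx\xi$ by $c(t)\approx0$, $c(t)\approx1$ and $\bot$. By Theorem 4(a) the result is a uniform interpolant. But $c$ is not base-definable in the model on $\mathbb Q$ with cut $\sqrt2$. By Corollary 14, $T$ is not combinable.

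Over the integers, Lemma 12 applies to any set and its complement. This has much stronger consequences.

**Theorem 15.** *An extension $T$ of $LI(\mathbb Z)$ is combinable if and only if every $f\in\Sigma$ is definable from ground terms.*

*Proof:* If all symbols are definable from ground terms, every formula is equivalent in $T\cup T'$ to a $\Pi_0$-formula with ground terms as parameters. So $T\cup T'$ eliminates quantifiers, and has uniform interpolation.

Conversely, let $T$ be combinable, $M\models T^*$, and $X\subseteq M$ definable. Lemma 12 with $\rho=1$ and Lemma 10(e) give a single $\Pi_0$-formula $\zeta(x,\bar z)$ such that, for each $r$, some instance of $\zeta$ agrees with $X$ on $[-r,r)$.

Write $\zeta$ as a Boolean combination of $\ell$ linear inequalities and of congruences whose moduli divide some $m\ge1$. Call $x$ a *break* of a set if exactly one of $x$ and $x+m$ belongs to it. An inequality has at most $m$ breaks and a congruence has none. So each instance of $\zeta$ has at most $\ell m$ breaks. The same bound holds for $X$, since finitely many breaks and their translates by $m$ fit into one interval $[-r,r)$.

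Choose $r$ so that all breaks of $X$ lie in $[-r,r)$. For $x\ge r$, let $x_0$ be the element of $[r,r+m)$ congruent to $x$ modulo $m$. We claim that $x\in X$ if and only if $x_0\in X$. Otherwise Lemma 11 gives a least counterexample $x$. Then $x-m\ge r$ is a break, which is impossible. The same argument applies below $-r$. Hence $X$ is base-definable.

This holds in all models of $T^*$. By Theorem 1(c), every definable subset of $M^n$ is base-definable. By Lemma 10(c), the graph of each $f$ is base-definable over $\langle\emptyset\rangle$, which proves the claim. □

The failure of covers for integer arithmetic with uninterpreted functions [3] therefore cannot be repaired, in a combinable way, by any axioms short of explicit definitions.

## 6 Combinability of local theory extensions

In this section $T_0$ is real, and local extensions have the form fixed in Section 2.3. Condition 2 of Theorem 6 presupposes uniform interpolation for $T$. For local extensions we can do without it.

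### 6.1 An amalgamation criterion

The following condition is related to the partial amalgamation property of Totla and Wies [18]. It concerns *every* independent amalgam of the base structures.

**Definition 5.** A local extension $T=T_0\cup K$ has *independent amalgamation* if the following holds. Let $A\subseteq B$ and $A\subseteq C$ be models of $T$ whose $\Pi_0$-reducts lie in some $D\models T_0$, with $B$ and $C$ independent over $A$. Then $D$, equipped with the union of the $\Sigma$-functions of $B$ and $C$, is a weak partial model of $K$.

The unions are partial functions because $B\cap C=A$.

Fix a flat conjunction $\delta(\bar x)$ and a finite set $S$ of terms not containing $\bar x$. The *entries* are the equations of $\delta$ and the trivial equations $f(\bar s)\approx f(\bar s)$, for $f\in\Sigma$ and $\bar s$ from $S$. Take a clause of $K$ or a congruence axiom for $\Sigma$, and choose for each of its $\Sigma$-terms an entry with the same function symbol. Replace the term by the right-hand side of the entry, and its variables by the arguments of the entry. Let $\mathrm{Inst}_S$ be the conjunction of all clauses obtained in this way.

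This is the instantiation step of hierarchical reasoning. The formula $\mathrm{Inst}_S$ is pure in $\bar x$, and it says that the entries form a weak partial model of $K$. It becomes stronger as $S$ grows.

**Theorem 16.** *A local extension of a real base theory is combinable if and only if it has independent amalgamation. In that case it has hulls of the form $\mathrm{Inst}_S$, and they are computable if $T_0$ is decidable.*

*Proof:* Let $T$ be combinable, and let $A,B,C,D$ be as in Definition 5. Suppose that a fully defined instance of a clause of $K$ is false in $D$. Let $\delta(\bar b)$ list the function values from $B$ which this instance uses; its other function values come from $C$.

Put $d=\dim(\bar b/A)=\dim(\bar b/C)$. Choose a set $V(\bar a)$ of dimension $d$, base-definable over $A$, which contains $\bar b$. Let $W$ be a $d$-hull of $\delta$ in $V$. By (H1) in $B$, we have $\bar b\in W(\bar a)$. The parameters of $W(\bar a)$ lie in $A$, so they have the same values in $C$. By (H2) with $M=C$, some model of $T$ extends $C$, contains $D$ and satisfies $\delta(\bar b)$. The instance is false in this model, a contradiction.

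Conversely, assume independent amalgamation, and fix $\delta$, $V(\bar x,\bar y)$ and $d$. Let $\bar z$ be a tuple of new variables, at least as many as occur in any clause of $K$ or any congruence axiom.

**Claim.** There is a finite set $S$ of terms in $\bar y$ such that
$$T\models\forall\bar y,\bar z\ \Big([\dim V\le d]\to[\dim(V\wedge\mathrm{Inst}_S\wedge\neg\mathrm{Inst}_{\bar z})<d]\Big).\tag{3}$$

Suppose not. By compactness there are $C\models T$ and values $\bar a,\bar m$ for $\bar y,\bar z$ such that $\dim V(\bar a)\le d$, while the last set in (3) has dimension at least $d$ for every $S$. These sets are closed downwards under enlarging $S$, so (D2) gives a common point $\bar b$ with $\dim(\bar b/C)\ge d$, in some $D\models T_0$ extending $C|_{\Pi_0}$. For $A=\langle\bar a\rangle$ we have
$$d\le\dim(\bar b/C)\le\dim(\bar b/A)\le\dim V(\bar a)\le d.$$
So the $\Pi_0$-structure $E$ generated by $A$ and $\bar b$ is independent from $C$ over $A$.

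Since $\bar b$ satisfies every $\mathrm{Inst}_S$, the functions of $A$ and the equations $\delta(\bar b)$ make $E$ a weak partial model. By Theorem 3 it extends to some $B\models T$. By (D3), after enlarging $D$, we may place $B$ so that it is independent from the original $D$ over $E$. By transitivity, $B$ and $C$ are independent over $A$. Independent amalgamation now implies that $\bar b,\bar m$ satisfy $\mathrm{Inst}_{\bar z}$. This contradicts the choice of $\bar b$ and proves the Claim.

We show that $W:=\mathrm{Inst}_S$ is a $d$-hull. Condition (H1) is immediate. In the situation of (H2), the point $\bar b$ avoids all sets of dimension less than $d$ which are base-definable over $M$. By (3), it satisfies $\mathrm{Inst}_{\bar z}$ for all values of $\bar z$ in $M$. So the functions of $M$ and the equations $\delta(\bar b)$ make $D$ a weak partial model, and Theorem 3 supplies $N$. Thus $T$ has hulls, and is combinable by Theorem 6.

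Finally, (3) is a universal sentence. If $T_0$ is decidable, it can be tested for each $S$, so a suitable $S$ is found by enumeration. □

**Example 3.** The following local extensions are combinable over every real base theory.

- Uninterpreted functions, and functions with a bound $f(\bar x)\le t(\bar x)$ for a $\Pi_0$-term $t$. Each clause contains only one $\Sigma$-term.
- Commutative functions. In a false instance, both terms have the same set of arguments, so both are evaluated in $B$ or both in $C$.
- Involutions, and pairs of mutually inverse functions, with the injectivity clauses included in $K$. Permutations of $B$ and $C$ which restrict to the same permutation of $B\cap C$ combine to a permutation of $B\cup C$.
- Sum-free predicates: $z\approx x+y\wedge f(x)\approx1\wedge f(y)\approx1\to f(z)\not\approx1$. If $x,y,x+y\in B\cup C$, then two of them, and hence all three, lie in the same structure.

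### 6.2 General uniform interpolants

The general uniform interpolants of [17] eliminate function symbols as well as constants. Theorem 16 supplies the second step of the method proposed there. The first step is as in [17, Section 5.1].

**Corollary 17.** *Let $T=T_s\cup T_e\cup T_r$ be a combination over a real base theory. Suppose that $T_s$ is a combination of local extensions with independent amalgamation, that $T_e$ is local, and that $T_r$ is arbitrary. Let $\phi(\bar x,\bar y)$ be quantifier-free over $\Pi_0\cup\Sigma_s\cup\Sigma_e$. Then $\phi$ has a quantifier-free $T$-consequence $\psi(\bar y)$ over $\Pi_0\cup\Sigma_s$ which implies, in $T$, every quantifier-free $T$-consequence $\theta(\bar y,\bar z)$ of $\phi$ without symbols from $\Sigma_e$. If $T_0$ is decidable, $\psi$ is computable.*

*Proof:* We may assume $\phi=V\wedge\delta_s\wedge\delta_e$. Replace $\delta_e$ by its formula $\mathrm{Inst}_\emptyset$, which is a $\Pi_0$-formula, and let $\psi$ be the output of Algorithm 1 for $T_s$. Then $T\models\phi\to\psi$.

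Let $M\models T$ satisfy $\psi(\bar a)$. Some $N_s\models T_s$ extends the corresponding reduct of $M$ and contains a solution $\bar b$ of $V\wedge\mathrm{Inst}_\emptyset\wedge\delta_s$. By Theorem 3, $N_s|_{\Pi_0}$ extends to a model of $T_e$ satisfying $\delta_e(\bar b)$. Apply Lemma 2 to these two models over $N_s|_{\Pi_0}$, and then to the result and the $T_r$-reduct of $M$ over $M|_{\Pi_0}$. We obtain a model of $T$ which satisfies $\phi(\bar b,\bar a)$ and extends $M$ with respect to all symbols outside $\Sigma_e$. Each $\theta(\bar a,\bar c)$ with $\bar c$ in $M$ holds in this model, and hence in $M$. □

### 6.3 Undecidability

A theory has *ground interpolation* if any two jointly unsatisfiable ground formulae, with additional constants, have a ground interpolant whose additional constants occur in both. This follows from uniform interpolation.

**Theorem 18.** *Given a set $K$ of clauses which is known to define a local extension $T$ of $LI(\mathbb R)$ with three binary function symbols, each of the following is undecidable: whether $T$ is combinable, whether $T$ has uniform interpolation, and whether $T$ has ground interpolation.*

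*Proof:* We reduce the domino problem [1]. Number the tiles by positive integers. Let $R$ be the set of triples $(i,j,l)$ such that $j$ may stand to the right of $i$ and $l$ may stand above $i$. We may assume $R\ne\emptyset$. After taking the product with a checkerboard, we may also assume that $i\ne j$ in every triple.

Let $\Sigma=\{u,v,w\}$. We partition the applications of these symbols into blocks in two ways.

- A *0-block* is $\big(u(x,y),v(x-1,y),w(x,y-1)\big)$. It is *correct* if its three values are equal.
- A *1-block* is $\big(u(x,y),v(x,y),w(x,y)\big)$. It is *correct* if its triple of values is in $R$.

For $p=0,1$, let $K_p$ state, for each nonempty part of a $p$-block, that the values on this part can be completed to a correct triple. This can be written with flat and linear clauses. We give each term its own variables, relate them by equations in the premise, and add false literals $t\not\approx t$ so that each clause mentions all terms of its part. A weak partial model of $K_p$ can be completed block by block.

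Let $K$ consist of all clauses $C_0\vee C_1$ with $C_p\in K_p$, with variables renamed apart. A partial structure is a weak partial model of $K$ exactly when it is one of $K_0$ or one of $K_1$. So $T=LI(\mathbb R)\cup K$ is local by Theorem 3.

*Suppose that there is no tiling.* No total model satisfies both $K_0$ and $K_1$, since the restriction of $u$ to $\mathbb Z^2$ would be a tiling. Hence any $A,B,C$ as in Definition 5 satisfy the same $K_p$. The arguments in a block differ by integers. So each block of $D$ lies in $B$, lies in $C$, or is entirely undefined. Thus $T$ has independent amalgamation. By Theorem 16 and Lemma 5 it has all three properties.

*Suppose that $\tau$ is a tiling.* On $\mathbb Q$ put
$$u(x,y)=\tau(\lfloor x\rfloor,\lfloor y\rfloor),\quad v(x,y)=u(x+1,y),\quad w(x,y)=u(x,y+1).$$
This model $A$ satisfies both $K_0$ and $K_1$. Extend it to $\mathbb R$ in two ways. In $B$, all new values are $0$. In $C$, the values $(u,v,w)$ at each new argument form one fixed triple of $R$. Then $B\models K_0$ and $C\models K_1$.

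The ground formula $u(a,b)\approx0$ contradicts $K_1$ and can be satisfied in $B$. The ground formula $u(c+1,d)\not\approx v(c,d)$ contradicts $K_0$ and can be satisfied in $C$. The two are jointly $T$-unsatisfiable and share no additional constant. A ground interpolant would have different truth values in $B$ and $C$, although its value is determined by their common substructure $A$. So $T$ lacks ground interpolation, and hence all three properties. □

## 7 Conclusions

For extensions of real and integer arithmetic, the union with a single renamed copy decides whether a theory belongs to the largest class, closed under renaming, in which uniform interpolants can always be combined. Over real base theories, the obstruction for a theory with uniform interpolation is a closed set which cannot be defined in the base signature from terms in its parameters. Over the integers, only functions definable from ground terms pass the test. For local extensions of decidable real base theories, repeated instantiation and quantifier elimination compute uniform interpolants for all combinations of combinable components, although combinability itself is undecidable.

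Some questions are not settled here. We have not classified the extensions which have uniform interpolation on their own; Example 2 shows that this class is strictly larger, even for local extensions. Theorem 6 also does not decide whether the union of two different theories has uniform interpolation when one of them is not combinable. Finally, we have considered only one-sorted base theories. It would be useful to extend the characterization to bases with additional index sorts.
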